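\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\DontPrintSemicolon

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pre}{\mathrm{Pre}}
\newcommand{\Win}{\mathrm{Win}}
\newcommand{\lev}{\mathrm{lev}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Robot Games on the Integer Line:\\
Boundedly Many Moves and an Unconditional Time Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arul and Reichert proved that deciding the winner of a robot game on $\Z$ is
EXPTIME-complete. We show that this remains true for a fixed, sufficiently
large number of moves. We also determine the exponent of the running time in
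terms of $B=M+F$, where $M$ is the largest absolute value of a move and $F$ is
the bound beyond which the winning set is an arithmetic progression. Games with
$n$ moves can be solved in time $O(nB)$. For every $\varepsilon>0$ there is a
$k$ such that no deterministic word RAM solves games with at most $k$ moves in
time $O(B^{1-\varepsilon})$. This lower bound is unconditional.
\end{abstract}

\section{Introduction}

A robot game on the integer line \cite{DR13} consists of two finite sets of
integers, the moves of an opponent and the moves of a reacher. The players
alternately add one of their moves to a counter, and the reacher tries to make
the counter equal to $0$ at the end of one of his turns.

Arul and Reichert \cite{AR13} proved that deciding the winner is
EXPTIME-complete. The number of moves in their hard instances is unbounded, and
their bounds do not determine how the running time depends on the numbers in
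the game. We strengthen both halves of their theorem. Let $n$ be the number of
moves and $M$ their largest absolute value. Let $F$ be the bound beyond which
the winning set is an arithmetic progression, and put $B=M+F$; one always has
$B=O(M^2)$.
\begin{itemize}
\item The winning set can be computed in time $O(nB)$, using $O(M)$ words of
memory (Theorem~\ref{thm:algo}).
\item There is a constant $k$ such that the problem is EXPTIME-complete when
the opponent's moves are $0$ and $1$ and the reacher has at most $k$ moves
(Theorem~\ref{thm:exp}).
\item For every $\varepsilon>0$, if $k$ is large enough, no deterministic word
RAM solves these restricted games in time $O(B^{1-\varepsilon})$, and so none
solves them in time $O(M^{1-\varepsilon})$ (Theorem~\ref{thm:lower}).
\end{itemize}
The optimal exponent of $B$ for deterministic algorithms is therefore $1$. For
the exponent of $M$ alone, a gap between $1$ and $2$ remains.

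Our algorithm keeps the plan of \cite{AR13}: find the greatest common divisor
of the winning set, then compute an attractor below some bound. There, the
bound is a quadratic estimate for the Frobenius problem. We replace it by a
test that recognises when a guessed bound is large enough.

Most of the work lies in the lower bound. A time hierarchy argument gives
unconditional bounds for games \cite{AIK84}, but a tight exponent requires a
simulation of $T$ steps of a random access machine with numbers barely larger
than $T$. Heath, Kolesnikov and Ostrovsky \cite{HKO23} and Heath \cite{Hea23}
obtained simulations of this efficiency by circuits with cycles. We borrow
their two main ideas: a memory whose cells are read only once, and a network
that routes requests as they arrive. A robot game with boundedly many moves
cannot list the wires of a circuit, so we let a single finite automaton trace
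the network in a grid. We then fold the grid onto the integer line. For this we
store several sets in the residue classes of one set, as Je\.z and Okhotin do
for equations over sets of numbers \cite{JO11}.

Games with very few moves are easy. If each player has two moves, the problem
is polynomial in every dimension \cite{HNP15}. If the opponent has one move, it
is an integer program with one constraint. It is then polynomial for any fixed
number of reacher moves \cite{Len83}. For unboundedly many reacher moves it can
be solved in time nearly linear in $M$, which is optimal under the Strong
Exponential Time Hypothesis \cite{JR19}. At the other end, adding control
states makes robot games on $\Z$ EXPSPACE-complete \cite{NPR20}. We know of no
earlier hardness result for robot games on $\Z$ with a bounded number of moves.

\section{Definitions}

All intervals are intervals of integers, and $0\in\N$. A \emph{robot game} is a
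pair $(U,V)$ of non-empty finite subsets of $\Z$. A \emph{round} leads from the
counter value $x$ to $x+v+u$, where the opponent picks $v\in V$ and then the
reacher picks $u\in U$. For $Y\subseteq\Z$, let
\[
\Pre(Y)=\{x\in\Z \mid \forall v\in V\ \exists u\in U,\ x+v+u\in Y\}.
\]
The reacher \emph{can force} $Y$ from $x$ if $x$ belongs to the least superset
of $Y$ that is closed under $\Pre$. Equivalently, he has a strategy to be in
$Y$ after finitely many rounds, possibly none. The \emph{winning set} $\Win$
consists of the values from which he can force $\{0\}$. The decision problem
asks, for $U$, $V$ and $x$ written in binary, whether $x\in\Win$.

If the reacher can force $Y$ from $x$, then he can force $Y+y$ from $x+y$.
Hence $\Win$ is closed under addition. Moreover, $\Win$ is $\{0\}$, or $d\Z$,
or a cofinite subset of $d\N$ or of $-d\N$, for some $d\ge1$. These facts come
from \cite{AR13}, and we recover the last one in Proposition~\ref{prop:mod}.
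When $\Win$ is a proper cofinite subset of $d\N$ or $-d\N$, let $F$ be the
greatest absolute value of a missing element; otherwise let $F=0$. We put
\[
n=|U|+|V|,\qquad M=\max\bigl(\{1\}\cup\{|w| \mid w\in U\cup V\}\bigr),
\qquad B=M+F.
\]

Running times refer to the deterministic word RAM, with the usual arithmetic,
Boolean and indirect addressing instructions at unit cost, and with memory
initially zero. Algorithms for robot games use words of $O(\log(2M))$ bits.
Write $\|z\|$ for the number of binary digits of $z$. A set $L\subseteq\N$ is
\emph{decidable in time} $O(z^a)$ if some program, whose word length is a fixed
power of $\|z\|$, decides whether $z\in L$ in $O(z^a)$ steps.

\section{The complexity of computing the winning set}

If $\Pre(\{0\})\subseteq\{0\}$, then $\Win=\{0\}$. Otherwise we fix a nonzero
$g\in\Pre(\{0\})$. After negating all moves if necessary, we have $0<g\le2M$
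and $g\N\subseteq\Win$. We first solve the game modulo $g$, and then look for
the least winning value in each residue class.

\subsection{The game modulo a winning value}

\begin{proposition}\label{prop:mod}
In time $O(nM)$ and space $O(M)$ one can compute a divisor $d$ of $g$ with the
following properties.
\begin{itemize}
\item The sets $\Win$ and $\Pre(d\Z)$ are included in $d\Z$, and every multiple
of $d$ that is at least $2Mg$ is winning.
\item If for every $v\in V$ there is a $u\in U$ such that $u+v$ is a positive
multiple of $d$, then $\Win=d\Z$. Otherwise $\Win\subseteq d\N$.
\end{itemize}
In particular, $F<4M^2$.
\end{proposition}

\begin{proof}
Play the game in $\Z/g\Z$, and let $G$ be the set of residues from which the
reacher can force the residue $0$. This arena has $2g$ vertices and at most
$ng$ edges, which need not be stored. The standard attractor computation gives
$G$ within the stated bounds.

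The residue of a winning value lies in $G$. Conversely, suppose that $x\ge2Mg$
has its residue in $G$. The reacher can force a multiple of $g$ within $g$
rounds. A round changes the counter by at most $2M$, so this multiple is
nonnegative, hence winning. Thus $G$ is the image of $\Win$. Being closed under
addition, it is a subgroup $d\Z/g\Z$. It is also closed under taking
predecessors, which completes the first item.

Under the condition of the second item, the reacher can increase the counter
within $d\Z$ until it exceeds $2Mg$. If the condition fails for $v$, the
opponent repeats $v$. A negative counter then stays negative as long as it
stays in $d\Z$, and values outside $d\Z$ are losing.
\end{proof}

\subsection{The attractor below a guessed bound}

Suppose in this subsection that $\Win\subseteq d\N$. For $b\ge2M$, let
\[
S_b=g\N\cup\{x\in d\Z\mid x\ge b\},
\]
and let $Y_b$ be the least set $Y\supseteq S_b$ such that
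$\Pre(Y)\cap\N\subseteq Y$. We have $\Win\subseteq Y_b\subseteq d\N$.

\begin{proposition}\label{prop:test}
If $Y_b$ contains all multiples of $d$ in $[b-g,b-1]$, then $Y_b=\Win$. This
condition holds whenever $b>F+g$.
\end{proposition}

\begin{proof}
The second claim follows from $\Win\subseteq Y_b$. For the first, the
hypothesis implies that the reacher can force $S_b$ from every multiple of $d$
that is at least $b-g$. By translation, he can force $S_b+jg$ from every
multiple of $d$ that is at least $b+(j-1)g$. Hence, for $j\ge1$, the inclusion
$S_b+jg\subseteq\Win$ implies $S_b+(j-1)g\subseteq\Win$. This inclusion holds
for large $j$ by Proposition~\ref{prop:mod}. So $S_b\subseteq\Win$, and
therefore $Y_b\subseteq\Win$.
\end{proof}

A set that is bounded below and closed under adding $g$ is described by its
least element in each class modulo $g$ that it meets. We call these elements
its \emph{thresholds}; for a numerical semigroup they form the Ap\'ery set. We
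update them with the counting technique used for energy games in \cite{BCD11}.

\begin{proposition}\label{prop:lift}
The set $Y_b$ is closed under adding $g$, and its thresholds can be computed in
time $O(nb)$ and space $O(M)$.
\end{proposition}

\begin{proof}
We maintain a set $Y\subseteq Y_b$ closed under adding $g$, initially $S_b$,
and the set $Y'=Y-U$, both through their thresholds. A \emph{candidate} is a
threshold of $Y$ minus $g$. For each candidate $x$ we count the moves $v$ such
that $x+v\notin Y'$. This count is zero exactly when $x\in\Pre(Y)$. We keep a
list of the nonnegative candidates with count zero. Initialisation takes time
$O(nM)$.

While the list contains some $x$, we move $x$ to $Y$. For each $u\in U$ with
$x-u\notin Y'$, we insert $x-u$ into $Y'$ and decrement the counts of the
candidates of the form $x-u-v$. This insertion lowers one threshold by $g$,
because $x+g-u$ was already in $Y'$. Finally we compute the count of the new
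candidate $x-g$. There are at most $b$ insertions into $Y$ and at most $b+2M$
into $Y'$, and each costs $O(n)$.

Suppose that, at the end, some $x\in\Pre(Y)\cap\N$ is not in $Y$. Then
$x\in d\Z$, so its class has a candidate $x'\ge x$. Since $\Pre(Y)$ is closed
under adding $g$, this candidate would be in the list. Hence $Y=Y_b$.
\end{proof}

\subsection{The algorithm}

\begin{algorithm}[ht]
\caption{Computing the winning set.}\label{alg:main}
\KwData{A robot game $(U,V)$.}
\KwResult{A description of $\Win$, to be reflected if the moves were negated.}
\lIf{$\Pre(\{0\})\subseteq\{0\}$}{\Return{$\{0\}$}}
choose $g\in\Pre(\{0\})\setminus\{0\}$; if $g<0$, negate $g$ and all moves\;
compute $d$ as in Proposition~\ref{prop:mod}\;
\lIf{$\forall v\in V\ \exists u\in U,\ u+v\in d\N\setminus\{0\}$}{\Return{$d\Z$}}
\For{$b=2M,\,4M,\,8M,\dots$}{
  compute the thresholds of $Y_b$\;
  \lIf{$d\Z\cap[b-g,b-1]\subseteq Y_b$}{\Return{$g$ and these thresholds}}
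}
\end{algorithm}

\begin{theorem}\label{thm:algo}
Algorithm~\ref{alg:main} computes the winning set of a robot game in time
$O(nB)$, using $O(M)$ words of memory. The winner from any counter value is
then found with one division and one comparison.
\end{theorem}

\begin{proof}[Proof of termination and correctness]
Proposition~\ref{prop:mod} justifies the output $d\Z$ and shows that
$\Win\subseteq d\N$ when the loop starts. By Proposition~\ref{prop:test}, the
loop stops and its output is correct.
\end{proof}

\begin{proof}[Proof of complexity]
For any fixed $v\in V$ we have $\Pre(\{0\})\subseteq-v-U$. With a table of $U$,
both tests before the loop therefore take time $O(M+|U||V|)=O(nM)$. The last
value of $b$ is at most $\max(2M,2(F+g))\le4B$. The costs in
Proposition~\ref{prop:lift} form a geometric sum, which is $O(nB)$.
\end{proof}

For the mirror image $U=\{-4,0,1\}$, $V=\{-3,1\}$ of the example in
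\cite{AR13}, we get $g=3$ and $d=1$. The thresholds of $Y_8$ are $0$, $4$ and
$2$. The test succeeds, and $\Win=\N\setminus\{1\}$.

\section{The complexity of robot games with boundedly many moves}

Both lower bounds follow from one simulation.

\begin{theorem}\label{thm:sim}
Let $m\ge2$ be an integer, and let $L\subseteq\N$ be decidable in time
$O(z^{m-1})$. There is a constant $k$ such that, from $z\ge2$, one can compute
in time polynomial in $\|z\|$ a robot game $(U,\{0,1\})$ and a value $x_*$ with
\[
|U|\le k,\qquad 0\le x_*\le M,\qquad B=O(z^{m+8}),\qquad
x_*\in\Win\iff z\in L.
\]
\end{theorem}

We first make the program for $L$ read each stored word at most once. We then
run it along a self-avoiding walk in a grid, describe this walk by finitely
many inclusions between sets, and turn the inclusions into moves. Until the end
of the proof, $L$ and $m$ are fixed, and constants may depend on them. Given
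$z\ge2$, let $r$ be the greatest power of two that is at most $z$, and let
$T=r^m=2^\ell$. A word is \emph{short} if its length is polynomial in $\|z\|$,
and a computation is \emph{fast} if its time is polynomial in $\|z\|$.

\subsection{Single-access computations}

The next proposition is a sequential form of the tree simulation in
\cite{Hea23}.

\begin{proposition}\label{prop:once}
For each $z\ge2$ there are short words $w_0,\dots,w_{t_*}$, with $t_*<T$, such
that fixed fast algorithms do the following.
\begin{itemize}
\item They compute $w_0$ from $z$.
\item From $w_t$, they tell whether $t=t_*$ and, if so, whether $z\in L$. If
$t<t_*$, they tell whether step $t$ makes a \emph{request} and, if so, compute
the requested index $p(t)<t$.
\item They compute $w_{t+1}$ from $w_t$ and, in case of a request, $w_{p(t)}$.
\end{itemize}
Moreover, no index is requested twice.
\end{proposition}

\begin{proof}
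Let $\kappa$ be the word length of the program for $L$. We represent its memory
by a binary tree of depth $\kappa$ whose branches are the addresses. Absent
subtrees stand for zeros. A leaf holds a memory word, and an inner node holds
the names of its children. The word $w_t$ contains $z$, $t$, the registers, the
name of the root, room for one branch, and at most one newly created node,
whose name is $t$.

To access an address, we request the existing nodes of its branch from the root
downwards. We then create a new branch from the leaf upwards, even if the
access is a read, and keep the children that lie off the branch. The requested
nodes have left the tree, so they are never requested again.

This takes $O(\kappa z^{m-1})$ steps in total. As $T>(z/2)^m$, the number of
steps is less than $T$ for all large $z$. For the finitely many other values of
$z$, we take $t_*=0$ and look up the answer in a table.
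\end{proof}

\subsection{Walkers}

Let $e_0,\dots,e_D$ be the unit vectors of $\Z^{1+D}$. The coordinate of a
vector $y$ along $e_0$ is its \emph{level} $\lev(y)$.

A \emph{walker} has a finite set $J\subseteq\Z^{1+D}$ of offsets and a single
infinite run $(y_0,s_0),(y_1,s_1),\dots$ of positions $y_j\in\N^{1+D}$ and
states $s_j$. The state $s_j$ determines a set $J(s_j)\subseteq J$. For each
$o\in J(s_j)$, the walker \emph{reads} the state that it had at $y_j+o$. These
states and $s_j$ determine $s_{j+1}$ and the \emph{jump} $y_{j+1}-y_j\in J$. We
require the following.
\begin{itemize}
\item[(W1)] No position is visited twice.
\item[(W2)] Every position that is read has already been visited.
\item[(W3)] The level starts at $2$ and never decreases. At level $z$, all
other coordinates are $O(z)$.
\end{itemize}
The walker \emph{recognises} $L$ if there is a vector $y_*$ of level $0$ such
that, for all $z\ge2$, it visits $ze_0+y_*$ exactly when $z\in L$. Walkers with
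finitely many states resemble the self-avoiding Turing machines called turedos
\cite{NT22}, but they cannot test whether a position has been visited.

Our first walker has $D=m+3$ and carries short words as states. It performs the
computation for the input $z$ on level $z$. We write its positions as
$(z,x,\eta,i,\lambda)$. Here $x\in[0,T-1]$ stands for $m$ coordinates, its
digits in base $r$. The coordinate $\eta\in[0,r-1]$ is auxiliary,
$i\in[0,\ell]$ is the \emph{stage}, and the \emph{lane} $\lambda$ ranges over a
fixed finite set. One jump can change the lane arbitrarily.

A \emph{pass} from $x$ to $x'$ is the following path. It has a fixed level and
stage, starts and ends with $\eta=0$, and uses $3m$ lanes. For $0\le h\le m$,
let $x^{(h)}$ be $x$ with its $h$ lowest digits replaced by those of $x'$.
Going from $x^{(h)}$ to $x^{(h+1)}$ replaces one digit $\xi$ by a digit $\xi'$.
The walker does this along three straight segments of unit steps, each in its
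own lane. It raises $\eta$ from $0$ to $\xi$, moves the digit from $\xi$ to
$\xi'$, and lowers $\eta$ to $0$. A segment may be a single position.

The next lemma adapts the classical packing argument for butterfly networks
\cite{Lei92}. A \emph{dyadic interval} is an interval of the form
$[a2^j,(a+1)2^j-1]$.

\begin{lemma}\label{lem:pass}
Two passes from $x$ to $x'$ and from $\bar x$ to $\bar x'$, with the same
level, stage and lanes, are disjoint in each of the following cases.
\begin{itemize}
\item[(P1)] $0<|x'-\bar x'|\le|x-\bar x|$.
\item[(P2)] The numbers $x,x'$ lie in one dyadic interval, and
$\bar x,\bar x'$ lie in another of the same length.
\end{itemize}
\end{lemma}

\begin{proof}
Consider the three segments from $x^{(h)}$ to $x^{(h+1)}$. A position on the
first determines $x^{(h)}$. So does a position on the second, where $\eta$
holds the old digit. A position on the third determines $x^{(h+1)}$. Hence, if
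the passes meet, then $x^{(h)}=\bar x^{(h)}$ for some $h\in[0,m]$.

This equality gives $|x-\bar x|<r^h$ and $x'\equiv\bar x'\pmod{r^h}$, which
contradicts (P1). Since $r$ is a power of two, every bit of $x^{(h)}$ is the
corresponding bit of $x$ or of $x'$. So $x^{(h)}$ lies in every dyadic interval
that contains $x$ and $x'$, and likewise for $\bar x^{(h)}$. Thus the equality
also contradicts (P2).
\end{proof}

\begin{proposition}\label{prop:long}
The set $L$ is recognised by a walker with $D=m+3$ whose states are short words
and whose transitions are fast. At each step it raises the level by at most
one, and it reads at most one position, an earlier one on the current level.
\end{proposition}

\begin{proof}
Fix a level $z$ and the computation of Proposition~\ref{prop:once}. For a step
$t$ with a request and for $0\le i\le\ell$, let $I_i(t)$ be the dyadic interval
of length $2^{\ell-i}$ that contains $p(t)$, and put
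\[
\pi_i(t)=\min I_i(t)+
\bigl|\{t'<t\mid t'\text{ makes a request and }p(t')\in I_i(t)\}\bigr|.
\]
Since $p$ is injective, $\pi_i(t)\in I_i(t)$. It follows that $\pi_i$ is
injective and that $\pi_\ell(t)=p(t)$. The value $\pi_0(t)$ is the number of
earlier requests, which the walker keeps in its state.

The itinerary consists of the pieces below. Every pass, visit or other path
named in it has its own lanes, which do not depend on $t$ or $i$. Consecutive
pieces are joined by one jump, and $\eta=0$ outside passes. Step $t$ starts at
$x=t$ and stage $0$, in the lane \textsf{home}, with $w_t$ in the state. If the
step makes a request, the walker proceeds as follows.
\begin{enumerate}
\item At stage $0$, it passes from $t$ to $\pi_0(t)$.
\item For $i=0,\dots,\ell-1$, it does the following at stage $i$.
\begin{enumerate}
\item If $\pi_i(t)>\min I_i(t)$, it passes to $\pi_i(t)-1$, reads the state
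left there in the lane \textsf{count}, and passes back to $\pi_i(t)$.
\item It visits $\pi_i(t)$ in the lane \textsf{count}. For each half of
$I_i(t)$, its state there holds the number of requests to that half up to and
including step $t$.
\item It passes to $\pi_{i+1}(t)$. It uses one set of lanes if $p(t)$ is in the
lower half of $I_i(t)$, and another set otherwise.
\end{enumerate}
\item At $x=p(t)$, it descends from stage $\ell$ to stage $0$, and reads
$w_{p(t)}$ from the lane \textsf{home}.
\item It retraces items 1 to 3 backwards, in a second copy of their lanes.
\end{enumerate}
With or without a request, the walker then computes $w_{t+1}$, passes from $t$
to $t+1$ at stage $0$, and starts step $t+1$. When $t=t_*$, it instead follows
a shortest path to $x=0$, enters the lane \textsf{yes} or \textsf{no} according
to the answer, and jumps to the start of step $0$ on level $z+1$.

We check (W2). In item 2(a), let $t'$ be the last step before $t$ with a
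request to $I_i(t)$. Then $\pi_i(t')=\pi_i(t)-1$, so the position that is read
was visited in item 2(b) of step $t'$. It holds the numbers of requests to the
two halves before step $t$. If item 2(a) is skipped, both numbers are zero. In
either case the walker can compute the new counts and $\pi_{i+1}(t)$. The
position read in item 3 has been visited because $p(t)<t$.

We check (W1). Each piece is a simple path, and different pieces of a step
differ in their lanes or in their stage. So it suffices to compare the same
piece in two steps $t<t'$.
\begin{itemize}
\item In item 1, the difference $\pi_0(t')-\pi_0(t)$ counts the requests made
in $[t,t'-1]$, so (P1) holds.
\item The passes of item 2(a) and the passes from $t$ to $t+1$ translate
distinct points by a fixed amount, so (P1) holds.
\item In item 2(c), if $I_i(t)\ne I_i(t')$, then (P2) holds. If the intervals
and the lanes agree, then $I_{i+1}(t)=I_{i+1}(t')$. The difference
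$\pi_{i+1}(t')-\pi_{i+1}(t)$ counts the requests to this half made in
$[t,t'-1]$, while $\pi_i(t')-\pi_i(t)$ counts those to the whole interval. So
(P1) holds.
\item The visits in item 2(b) are distinct because $\pi_i$ is injective. The
paths in item 3 are disjoint because $p$ is injective. The home positions are
distinct, and item 4 inherits disjointness from items 1 to 3.
\end{itemize}

Condition (W3) follows from $r\le z$ and $\ell\le m\log_2z$. The state needs
only the current position, $w_t$, the number of earlier requests, the values
$\pi_i(t)$ found so far, two counts, and $w_{p(t)}$. It is short, and the next
state and jump are computed fast. For $y_*$ we take the vector whose lane is
\textsf{yes} and whose other coordinates are zero.
\end{proof}

\begin{proposition}\label{prop:finite}
The set $L$ is recognised by a walker with $D=m+6$ and finitely many states.
\end{proposition}

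\begin{proof}
Take a Turing machine, with one tape of two tracks, that computes the
transitions of the previous walker. It starts with a state on the first track
and the state that is read, if any, on the second. It halts with the next state
on the first track. Its final control state names the jump $a$ and the next
offset $o$ to be read, if any. For some constant $C$, it uses fewer than $Cz$
steps and cells at level $z$. We write a configuration as a \emph{row} of
exactly $Cz$ symbols, with both ends marked and with the control state attached
to the scanned symbol.

We add three coordinates: a column, a row number, and a side in $\{0,1\}$. Over
each position $y$ of the old walker, the new walker does the following.
\begin{itemize}
\item It writes the successive configurations in rows $0,1,\dots$ of side $0$.
Row $0$ carries a special mark.
\item It copies the final configuration to the facing row of side $1$, and then
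copies it down side $1$ row by row. It detects row $0$ by reading the facing
rows of side $0$.
\item It writes row $0$ of side $0$ over $y+a$. The first track comes from the
row just written. The second comes from the first track of row $0$ of side $0$
over $y+a+o$, or is blank if nothing is read. The head and the control state
are reset. If the level increases, the row is extended by $C$ blank cells.
\end{itemize}
Each row is written in one sweep, and a symbol is written by including it in
the state. The sweeps alternate in direction, so each starts within a bounded
distance of the end of the previous one. A new symbol depends on a bounded
amount of remembered information, on at most three consecutive symbols of the
previous row, and on one symbol of an older row. All these symbols lie at
bounded offsets, and the end marks tell the walker which of them exist. The
very first row is a fixed word.

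Hence finitely many states and offsets suffice. Each row is written once, only
written cells are read, and the new coordinates are $O(z)$, so (W1)--(W3) hold.
The new walker visits $(y,0,0,0)$ exactly when the old one visits $y$.
\end{proof}

\subsection{Rule systems}

From now on, $D=m+6$. A \emph{rule system} has finitely many variables $X_p$,
which range over subsets of $\Z^{1+D}$. It has the \emph{initial rule}
$X_{\mathrm{init}}\supseteq\{0\}$, and finitely many rules of the form
$X_p\supseteq\bigcap_i(X_{q_i}+a_i)$ with $p\ne\mathrm{init}$. We call $X_p$
the \emph{head} of such a rule, and $X_{\mathrm{init}}$ the head of the initial
rule. We identify each variable with its value in the least solution. The
system is \emph{normal} if the following hold.
\begin{itemize}
\item[(N1)] Every non-initial rule has the form
$X_p\supseteq(X_{q_0}+a_0)\cap(X_{q_1}+a_1)$, where $a_0$ is lexicographically
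positive and $\lev(a_1)\ge0$.
\item[(N2)] There is a constant $c$ such that every element $y$ of every
variable has $\lev(y)\ge0$, and its other coordinates have absolute value at
most $c\,\lev(y)$.
\end{itemize}
The condition on $a_0$ will give the opponent a move after which the counter
must decrease. By Proposition~\ref{prop:mod}, a game in which the reacher can
always increase the counter within $d\Z$ would be of no use.

\begin{proposition}\label{prop:rules}
There is a normal rule system with a variable $X_{\mathrm{out}}$, the head of
exactly one rule, such that for all $z\ge2$ we have
$ze_0+y_*\in X_{\mathrm{out}}$ if and only if $z\in L$.
\end{proposition}

\begin{proof}
Take the walker of Proposition~\ref{prop:finite}, with its vector $y_*$, and a
variable $X_s$ for each state $s$. Add the rule
$X_{s_0}\supseteq X_{\mathrm{init}}+y_0$. Consider each transition that occurs
in the run: from the state $s$, it reads the states $s_o$ for $o\in J(s)$,
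jumps by $a$ and enters $s'$. For this transition, add
\[
X_{s'}\supseteq(X_s+a)\cap\bigcap_{o\in J(s)}(X_{s_o}+a-o).
\]
The sets $\{y_j\mid s_j=s\}$ satisfy these rules, because the walker is
deterministic and, by (W1), each position carries only one state. Conversely,
(W2) and induction on $j$ give $y_j\in X_{s_j}$. So these sets are the least
solution. Add $X_{\mathrm{vis}}\supseteq X_s$ for every $s$, and
$X_{\mathrm{out}}\supseteq X_{\mathrm{vis}}$. Then $X_{\mathrm{out}}$ is the
set of visited positions. By (W2) and (W3), all vectors in the rules have
nonnegative level.

It remains to make the system normal. By (W3), there is an integer $c_0$ such
that every visited position lies in
\[
\Gamma=\{(z,x)\mid z\ge2,\ x\in[0,c_0(z-1)]^D\}.
\]
Add a variable $X_{\mathrm{cone}}$ and the rules
$X_{\mathrm{cone}}\supseteq(X_q+(1,x))\cap(X_q+(1,x))$, for
$q\in\{\mathrm{init},\mathrm{cone}\}$ and $x\in[0,c_0]^D$. Then
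$X_{\mathrm{cone}}+e_0=\Gamma$. Replace each earlier non-initial rule
$X_p\supseteq\bigcap_{i=1}^j(X_{q_i}+a_i)$ by the following rules, with fresh
variables $X'_1,\dots,X'_j$:
\begin{align*}
X'_1&\supseteq(X_{\mathrm{cone}}+e_0)\cap(X_{q_1}+a_1),\\
X'_i&\supseteq(X'_{i-1}+e_D)\cap(X_{q_i}+a_i+(i-1)e_D)\qquad(2\le i\le j),\\
X_p&\supseteq(X_{\mathrm{cone}}+e_0)\cap(X'_j-(j-1)e_D).
\end{align*}
By induction, $X'_i=\bigl(\Gamma\cap\bigcap_{h\le i}(X_{q_h}+a_h)\bigr)+(i-1)e_D$.
So the replacement intersects the right-hand side of the old rule with
$\Gamma$. This does not change the old variables, since all visited positions
lie in $\Gamma$. The new rules satisfy (N1). Every variable is included in
$\{0\}$, in $X_{\mathrm{cone}}$, or in a translate of $\Gamma$ by a bounded
multiple of $e_D$, which gives (N2).
\end{proof}

\subsection{The reduction}

Fix the system of Proposition~\ref{prop:rules}. Choose an integer $c\ge1$ that
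satisfies (N2) and bounds the absolute values of all coordinates of $y_*$ and
of the vectors in the rules. For a rule $\rho$, let $X_\rho$ be the value of
its right-hand side. Each variable is the union of the sets $X_\rho$ over the
rules of which it is the head.

Give each rule, including the initial one, four \emph{tags}: two of type $0$
and two of type $1$. The tags are the distinct powers $1,4,16,\dots,K/4$, for a
suitable constant $K$. A sum of at most three tags is less than $K$, and it
determines its terms up to order.

Given the input $z\ge2$, put
\[
R=32cK(z+1),\qquad \Lambda=KR^D,\qquad H=R\Lambda,
\]
and let $\varphi:\Z^{1+D}\to K\Z$ be the linear map with
$\varphi(e_i)=KR^{D-i}$. Call a vector \emph{narrow} if its coordinates other
than the level have absolute value at most $c(z+1)$. This bound is less than
$R/2$. Hence $\varphi$ is injective on narrow vectors, and $\varphi(a)\ge K$
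when $a$ is narrow and lexicographically positive. For a narrow $y$ and an
integer $\theta$ with $|\theta|<K$, we also have
\begin{equation}\label{eq:near}
|\varphi(y)+\theta-\lev(y)\Lambda|\le 2Kc(z+1)R^{D-1}+K\le\Lambda/8.
\end{equation}

We encode a vector $y$ with a tag $\tau$ by the integer
\[
\langle y,\tau\rangle=H+\varphi(y)+\tau.
\]
The term $H$ keeps the codes that matter below all sums of two codes. This is
needed because the winning set is closed under addition. We define two finite
sets $A_0$ and $A_1$, whose elements are of two kinds.
\begin{itemize}
\item \emph{Ordinary elements.} Take a rule
$X_p\supseteq(X_{q_0}+a_0)\cap(X_{q_1}+a_1)$, one of its tags $\tau$, and
$j\in\{0,1\}$. For every tag $\sigma\ne\tau$ of type $j$ that belongs to a rule
with head $X_{q_j}$, put $\varphi(a_j)+\tau-\sigma$ in $A_j$.
\item \emph{Large elements.} Put in both sets the numbers $H+\tau$ for the tags
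$\tau$ of the initial rule, the number $2H$, and the numbers $2H+R^i$ for
$0\le i\le D+1$.
\end{itemize}
By (N1), all elements of $A_0$ are positive. By (N1) and \eqref{eq:near},
ordinary elements lie between $-\Lambda/8$ and $(c+1)\Lambda$, so their
absolute value is at most $H/4$.

Let $X$ be the least set of integers that contains $0$ and includes
$(X+A_0)\cap(X+A_1)$.

\begin{proposition}\label{prop:code}
Let $\tau$ be a tag of a rule $\rho$, and let $y$ be narrow with
$\lev(y)\le z$. Then $\langle y,\tau\rangle\in X$ if and only if $y\in X_\rho$.
\end{proposition}

\begin{proof}
$(\Leftarrow)$ We prove this for all $y\in X_\rho$, by induction on the
derivation of $y$. For the initial rule, $H+\tau\in A_0\cap A_1\subseteq X$.
For another rule and $j\in\{0,1\}$, the vector $y-a_j$ was derived earlier by a
rule with head $X_{q_j}$. That rule has a tag $\sigma\ne\tau$ of type $j$, and
\[
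\langle y,\tau\rangle
=\langle y-a_j,\sigma\rangle+(\varphi(a_j)+\tau-\sigma)\in X+A_j.
\]

$(\Rightarrow)$ Call $\langle y',\tau'\rangle$ a \emph{valid code} if
$\lev(y')\le z$ and $y'\in X_{\rho'}$, where $\rho'$ is the rule of $\tau'$.
Let $E=H+(z+\frac12)\Lambda\le2H$. Let $Z$ consist of $0$, the valid codes, and
all integers that are at least $E$. By (N2) and \eqref{eq:near}, every nonzero
element of $Z$ is at least $H$.

We show that $(Z+A_0)\cap(Z+A_1)\subseteq Z$. Take $x<E$ with
$x=x_0+\alpha_0=x_1+\alpha_1$, where $x_j\in Z$ and $\alpha_j\in A_j$. If some
$\alpha_j$ is large, then $x_j<H$, so $x_j=0$ and $x=\alpha_j<2H$. Thus $x$ is
a valid code for the initial rule.

Otherwise write $\alpha_j=\varphi(a_j)+\tau_j-\sigma_j$ as in the definition of
ordinary elements. For the moment, $a_0$ and $a_1$ may come from different
rules. Note that $\sigma_j\ne\tau_j$, and that $\sigma_0\ne\sigma_1$ because
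their types differ. Since $|x_0-x_1|\le H/2$, either $x_0=x_1=0$ or both are at
least $H$. In the first case, reduction modulo $K$ gives
$\tau_0+\sigma_1=\tau_1+\sigma_0$. Then $\sigma_0\in\{\tau_0,\sigma_1\}$, which
is impossible.

So $H\le x_0<x<E$, and $x_0$ is a valid code $\langle y_0,\theta_0\rangle$. The
vector $y_0+a_0$ is narrow. By \eqref{eq:near}, $x$ is within $\Lambda/8$ of
$H+\lev(y_0+a_0)\Lambda$. As $x<E$, we get $\lev(y_0+a_0)\le z$, and therefore
\[
x_1=x-\alpha_1\le H+z\Lambda+\Lambda/4<E.
\]
Hence $x_1$ is also a valid code $\langle y_1,\theta_1\rangle$. Reduction
modulo $K$ now gives
\[
\theta_0+\tau_0+\sigma_1=\theta_1+\tau_1+\sigma_0.
\]
The two sides have the same terms. The tag $\sigma_0$ differs from $\tau_0$ and
$\sigma_1$, so $\sigma_0=\theta_0$. Then $\sigma_1\ne\tau_1$ forces
$\sigma_1=\theta_1$ and $\tau_0=\tau_1$. Thus $\alpha_0$ and $\alpha_1$ come
from the same rule $\rho'$, say $X_p\supseteq(X_{q_0}+a_0)\cap(X_{q_1}+a_1)$,
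and $y_j\in X_{q_j}$. Moreover $\varphi(y_0+a_0)=\varphi(y_1+a_1)$. Both
vectors are narrow, so they are equal and belong to $X_{\rho'}$. Therefore
$x=\langle y_0+a_0,\tau_0\rangle$ is a valid code.

This proves $X\subseteq Z$. The integer $\langle y,\tau\rangle$ of the
statement is nonzero modulo $K$ and less than $E$. If it is in $X$, it is
therefore a valid code. Its residue determines the tag, and the injectivity of
$\varphi$ determines the vector, so $y\in X_\rho$.
\end{proof}

It remains to let the opponent choose between $A_0$ and $A_1$. We use a small
modulus to dictate the reacher's answer, a device that also appears in
\cite{NPR20}.

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Let
\[
V=\{0,1\},\qquad U=\{-3\alpha-j\mid j\in\{0,1\},\ \alpha\in A_j\}.
\]
The size of $U$ is bounded in terms of the rule system alone.

Every reacher move is congruent to $0$ or $-1$ modulo $3$. So the reacher can
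force a round to end in $3\Z$ only if it starts in $3\Z$, and he must then
answer the move $j$ by some $-3\alpha-j$ with $\alpha\in A_j$. Hence
\[
\Pre(3Y)=3\bigl((Y+A_0)\cap(Y+A_1)\bigr)
\]
for every $Y\subseteq\Z$, and $\Win=3X$. Let
$x_*=3\langle ze_0+y_*,\tau\rangle$, where $\tau$ is a tag of the rule with
head $X_{\mathrm{out}}$. By Propositions~\ref{prop:rules} and~\ref{prop:code},
$x_*$ is winning if and only if $z\in L$. We have
$0\le x_*\le6H\le M\le9H+1$, and all these numbers are computed fast.

Finally we bound $F$. The set $X$ is included in $\N$, because $X\subseteq Z$.
It is closed under addition, and it contains $2H$ and $2H+R^i$ for
$0\le i\le D+1$. Since $2H\le R^{D+2}$, every remainder modulo $2H$ is a sum of
fewer than $(D+2)R$ of these powers $R^i$. So $X$ contains every integer that
is at least $2H(D+2)R$. Thus $F<6H(D+2)R$, and $B=O(R^{D+2})=O(z^{m+8})$.
\end{proof}

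\subsection{The lower complexity bounds}

\begin{theorem}\label{thm:exp}
There is a constant $k$ such that deciding the winner is EXPTIME-complete for
robot games with $V=\{0,1\}$ and $|U|\le k$.
\end{theorem}

\begin{proof}
Membership follows from Theorem~\ref{thm:algo}. By padding, there is an
EXPTIME-complete language of non-empty binary words $w$ that is decidable in
time $O(2^{|w|})$. Let $L$ be the set of integers with binary expansion $1w$,
for $w$ in this language. Then $L$ is decidable in time $O(z)$, and
Theorem~\ref{thm:sim} with $m=2$ gives a polynomial-time reduction.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $\varepsilon>0$ there is a constant $k$ such that no deterministic
word RAM decides the winner in time $O(B^{1-\varepsilon})$, even for robot
games with $V=\{0,1\}$, $|U|\le k$ and an initial value in $[0,M]$. The same
holds with $M$ in place of $B$.
\end{theorem}

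\begin{proof}
We may assume $\varepsilon<1$. Choose an integer $m\ge11/\varepsilon$, so that
$(m+8)(1-\varepsilon)\le m-3$. We use the usual diagonal argument for random
access machines \cite{CR73}. Let every integer $z$ encode a program $P_z$ of
size $O(\|z\|)$, in such a way that decoding is fast and every program has
infinitely many codes. Let $L$ be the set of $z\ge2$ such that $P_z$, run on
the input $z$ with words of $\|z\|^2$ bits, does not accept within $z^{m-2}$
steps. An interpreter decides $L$ in time $O(z^{m-1})$. Let $k$ be the constant
that Theorem~\ref{thm:sim} gives for $L$.

Suppose that an algorithm as in the statement exists. On the instance built
from $z$, it takes $O(z^{m-3})$ steps and uses words of $O(\|z\|)$ bits.
Compose it with the reduction, and emulate its words by words of $\|z\|^2$ bits.
This costs at most a factor polynomial in $\|z\|$. We obtain a program $P$
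that, for all large $z$, decides whether $z\in L$ in fewer than $z^{m-2}$
steps. For a large code $z$ of $P$, it follows that $P$ accepts $z$ if and only
if it does not, a contradiction. The last claim follows from $M\le B$.
\end{proof}

\begin{corollary}
There are constants $k$ and $\delta>0$ such that no deterministic word RAM
decides the winner of robot games with $V=\{0,1\}$ and $|U|\le k$ in time
$O(2^{\delta N})$, where $N$ is the length of the input in bits.
\end{corollary}

\begin{proof}
Take $\varepsilon=1/2$ in Theorem~\ref{thm:lower}. Its instances have
$N=O(\log(2M))$, so $2^{\delta N}=O(M^{1/2})$ when $\delta$ is small enough.
\end{proof}

\section{Conclusion and perspectives}

Robot games on the integer line are EXPTIME-complete with a fixed number of
moves. They can be solved in time $O(nB)$, and no deterministic word RAM can
lower the exponent of $B$, whatever its dependence on $n$.

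Our hard instances have $F$ only slightly larger than $M$, whereas $F$ can be
quadratic in $M$. It remains open whether all robot games can be solved in time
$n^{O(1)}M^{2-\delta}$ for some $\delta>0$. We have not computed the constant
of Theorem~\ref{thm:exp}, and the least number of moves that gives
EXPTIME-hardness is unknown. We also do not know whether the constant of
Theorem~\ref{thm:lower} can be chosen independently of $\varepsilon$.

\end{document}
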